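# Efficient estimation and minimax rates for Gaussian functional data missing at random

Claude

*Autonomous unpublished manuscript*

**Summary.** Most methods for partially observed functional data require the observation periods to be independent of the curves. We let them depend on the observed part of each curve through an unknown, possibly non-monotone mechanism. The curves are Gaussian, recorded without noise and Hölder smooth of order $\gamma$ in mean square, with an otherwise arbitrary covariance. The conditional density of the observation period is Hölder continuous of order $\kappa\le1$ in the observed fragment. Very short fragments and gaps are rare, and complete curves have positive probability. We show that the minimax mean squared error for the joint estimation of the mean function and covariance operator is $n^{-\min\{1,\kappa(2\gamma+1)\}+o(1)}$. When $\kappa(2\gamma+1)>1$, we construct estimators that converge at the parametric rate and attain the information bound without estimating the mechanism. For Lipschitz mechanisms this holds for every $\gamma>0$, even if the signal is lost at a rate that depends on the current value of the curve. Principal component analysis and functional completion then carry over to this regime.

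**Keywords:** Efficiency; Functional data analysis; Incomplete observation; Minimax rate; Missing at random; Principal component analysis

## 1. Introduction

Curves recorded by a monitoring device often have gaps. Kraus (2015) showed that the mean function and covariance operator can nevertheless be estimated at the parametric rate, and based on these estimators a method of principal component analysis and a method for reconstructing the missing parts. The theory was developed further by Kraus (2019), Kneip and Liebl (2020) and Kraus and Stefanucci (2020). It rests on the assumption that the data are missing completely at random.

This assumption is often doubtful. A person may remove a heart rate monitor because their heart rate is high, and averages of the available values are then inconsistent. Kraus (2015, Subsection 3.4) pointed out this danger, and also anticipated that completion would help to extend multivariate missing data techniques to functions. Ofner et al. (2025) developed tests of the assumption and found violations in real data. For a Gaussian vector of fixed dimension the remedy is classical. If missingness depends only on observed values, one can ignore the mechanism and maximise the likelihood (Rubin, 1976). We ask whether this principle survives when the vector is a curve with an unknown covariance operator.

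Existing answers rely on special structure. Liebl and Rameseder (2019) allow missingness to depend on a polynomial component of the curve, which they remove by differentiation. Liu et al. (2024) treat curves that are entirely missing, at random given covariates. Closest to our work, Aue et al. (2026) obtain nearly minimax rates for the coefficients of a sparsely sampled Gauss–Markov process under outcome-dependent dropout. General non-monotone mechanisms are studied by Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) for vectors of fixed dimension. We know of no rates or efficiency results for curves with a general covariance and a general mechanism.

There are two obstacles. First, Gaussian measures on a function space are typically mutually singular, so there is no likelihood. Second, restricting the curves to a grid restores the likelihood but destroys missingness at random, because the mechanism depends on values between the grid points. For rough curves the grid must have almost as many points as there are curves, which is far outside the range of classical likelihood theory.

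We find that the answer is governed by the index $\kappa(2\gamma+1)$, where $\gamma$ and $\kappa$ measure the smoothness of the curves and of the mechanism. If the index exceeds 1, we can estimate as precisely, to first order, as if the mechanism were known (Theorem 1). If it is below 1, no estimator attains the parametric rate uniformly, and we determine the exponent of the minimax rate (Theorem 2). Unlike Kraus (2015), we need Gaussian curves and a positive fraction of complete ones. Our contribution is theoretical: the estimator uses extensive sample splitting, and we make no claim about its behaviour in small samples.

Several ingredients have precedents. Information operators for missing data are standard (Robins et al., 1994; van der Vaart, 1998, Chapter 25). Our grid is random, in the spirit of the sampling results of Krieg and Ullrich (2021). We remove bias by expansions evaluated on independent subsamples, an idea from the theory of higher order influence functions and smooth functionals (Robins et al., 2008; Chang and Kuchibhotla, 2026). Robins and Ritov (1997) showed that an unrestricted mechanism can preclude uniformly consistent estimation. Kong and Valiant (2018) proved a lower bound for the residual variance with an unknown Gaussian design that is analogous to our Lemma 5.

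Section 2 describes the observation regime and its information bound. The estimators are constructed in Section 3, and Section 4 gives the minimax rate. Section 5 deals with principal components and completion. All proofs are in Appendix A.

## 2. Functional data missing at random

### 2.1. The observation regime

Let $(X_i,O_i)$, $i=1,\dots,n$, be independent copies of $(X,O)$. Here $X$ is a continuous Gaussian process on $[0,1]$ with mean $\mu$, covariance kernel $\rho$ and covariance operator $\mathscr R$. We observe $O_i$ and the restriction $X_{iO_i}$ of $X_i$ to $O_i$.

The possible values $o$ of $O$, called patterns, are the finite unions of closed intervals of positive length, including $\emptyset$. A pattern is determined by its state at 0 and its switching times $0<\tau_1<\dots<\tau_l<1$. Let $\Delta(o)$ be the smallest spacing among $0,\tau_1,\dots,\tau_l,1$.

Fix $\gamma>0$, $\kappa\in(0,1]$ and $C_0\ge3$. Fix also a probability measure $\nu$ on patterns with $\nu(\Delta\le h)=O(h)$ as $h\to0$, and a function $L\ge1$ with all moments finite under $\nu$. We measure fragments by $|x|_o^2=\int x^2d\omega_o$, in either of two settings.

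(i) The measure $\omega_o$ is Lebesgue measure on $o$.

(ii) The measure $\omega_o$ is Lebesgue measure on $o$ plus a unit mass at each switching time. In this setting $\nu$ is the law under which a fair coin gives the initial state and a unit rate Poisson process gives the switching times.

The class $\mathcal P$ consists of the laws that satisfy the following conditions.

(A1) The map $t\mapsto X(t)\in L^2(\mathsf P)$ lies in the Hölder ball of order $\gamma$ and radius $C_0$. That is, with $\ell=\lceil\gamma\rceil$, its derivatives of orders $0,\dots,\ell-1$ are bounded by $C_0$, and the last of them is $(\gamma-\ell+1)$-Hölder with constant $C_0$.

(A2) Given $X=x$, the pattern has a density $g_o(x)\le L(o)$ with respect to $\nu$, and
$$|g_o(x)-g_o(x')|\le L(o)\,|x-x'|_o^\kappa .$$

(A3) $\mathsf P(O=[0,1])\ge1/C_0$.

By (A2), $g_o(x)$ depends only on $x_o$, so the data are missing at random. No lower bounds or spacing conditions are imposed on the eigenvalues of $\mathscr R$. We write
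$$\xi=\kappa(2\gamma+1).$$

As an example, let a device be on at time 0 with positive probability, independently of $X$. Given $X$, it switches off with intensity $\lambda_{\rm off}\{t,X(t)\}$ and on with intensity $\lambda_{\rm on}(t)$. Suppose that both intensities are bounded and that $\lambda_{\rm off}$ is uniformly Lipschitz in its second argument. In setting (ii), $g_o(x)$ equals $2e$ times the probability of the initial state, times the intensities at the $l$ switching times, times
$$\exp\Big[-\int_o\lambda_{\rm off}\{t,x(t)\}dt-\int_{[0,1]\setminus o}\lambda_{\rm on}(t)dt\Big].$$
Hence (A2) holds with $\kappa=1$ and $L(o)=C^{l+1}$, and (A3) holds for large $C_0$. If the return of the signal depends on unobserved values, one can discard everything after the start of the first gap, which gives the case $\lambda_{\rm on}=0$. Deterministic threshold rules are not covered by (A2).

### 2.2. The information bound

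Let $\mathbb W$ be the closure in $L^2(\mathsf P)$ of the centred polynomials of degree at most 2 in the values of $X$. For $f\in\mathbb W$ and fixed $o$, put $f_o=\mathsf E(f\mid X_o)$. Since $g_o$ depends only on $X_o$, substituting $O$ for $o$ gives $f_O=\mathsf E(f\mid O,X_O)$. Define the information operator $\mathscr I$ on $\mathbb W$ by $\langle f,\mathscr If'\rangle=\mathsf E(f_Of'_O)$.

PROPOSITION 1. *Under (A1)–(A3), $\mathscr I$ has a bounded inverse. In the model given by these conditions with $C_0$ and $L$ unspecified, the efficient influence functions of $\mu(t)$ and $\rho(s,t)$ are*
$$\phi^\mu(t)=[\mathscr I^{-1}\tilde X(t)]_O,\qquad \phi^\rho(s,t)=[\mathscr I^{-1}\{\tilde X(s)\tilde X(t)-\rho(s,t)\}]_O,\tag{1}$$
*where $\tilde X=X-\mu$. They remain the same if the mechanism is known.*

Averages of the available values need not attain this bound even when $O$ is independent of $X$. Let $X$ be Brownian motion and $O=[0,\tau]$ with $\tau$ independent of $X$. On Wiener integrals, $\mathscr I$ multiplies the integrand by $\mathsf P(\tau\ge u)$. The bound for $\mu(t)$ is therefore $\int_0^t\mathsf P(\tau\ge u)^{-1}du$, whereas the average has asymptotic variance $t/\mathsf P(\tau\ge t)$.

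## 3. Estimation of the mean and covariance

### 3.1. Discretisation

Fix $\eta\in(0,1/2)$. Let $d$ and $d_0$ be the largest powers of 2 not exceeding $n^{1-\eta}$ and $n^{1/10}$, respectively. Draw one uniform point $u_j$ from each cell $D_j=((j-1)/d,j/d]$, independently of each other and of the data. Every $(d/d_0)$th point belongs to the *coarse grid*.

For $s\le t$, let $T=\{u_1,\dots,u_d,s,t\}$. Let $Y$ be the vector that lists the constant 1, then the values of $X$ on the coarse grid, then its other values on $T$. We estimate $\mathsf E\,YY^\top$, whose entries include $\mu(t)$ and $\mathsf E\,X(s)X(t)$. The sample is used in disjoint blocks of $m=\lfloor n/\log n\rfloor$ curves.

To allow for a singular covariance, delete each entry of $Y$ that is a linear combination of the preceding entries across the complete curves of the first block. Call the remaining vector $Z$ and its length $r$, and write $Y=\Gamma Z$. Let $\Gamma_o$ consist of the rows of $\Gamma$ observed under $o$, including the first. For positive definite $\Theta$, put
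$$K_o(\Theta)=\Gamma_o^\top(\Gamma_o\Theta\Gamma_o^\top)^+\Gamma_o,$$
where $+$ denotes the Moore–Penrose inverse. The vector $K_o(\Theta)Z$ can be computed from the fragment. If $\Theta=\mathsf E\,ZZ^\top$, then $\Theta K_o(\Theta)Z$ is the best linear completion of $Z$.

### 3.2. Initial estimators

Let $\hat S$ be the average of $Z_iZ_i^\top$ over the complete curves of the first block. It has a selection bias, most of which can be seen on the coarse grid. We use the subscript $c$ for the constant and the coarse coordinates.

From the coarse data of the first block, compute the Gaussian maximum likelihood estimator $\hat\Theta_c$ of $\mathsf E\,Z_cZ_c^\top$, ignoring the mechanism. The maximum is taken over positive definite $\Theta$ with first entry 1 and $\|\log(\hat S_{cc}^{-1/2}\Theta\hat S_{cc}^{-1/2})\|_2\le C_1$. Here $C_1$ is a constant and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Set
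$$\hat B=\hat S_{\cdot c}\hat S_{cc}^{-1}(\hat S_{cc}-\hat\Theta_c)\hat S_{cc}^{-1}\hat S_{c\cdot},\qquad \bar K_o=K_o(\hat S-\hat B).\tag{2}$$
From the second block, with $V_i=\bar K_{O_i}Z_i$, compute the following operator on symmetric matrices:
$$\bar{\mathscr J}H=\frac1m\sum_i\big(\bar K_{O_i}HV_iV_i^\top+V_iV_i^\top H\bar K_{O_i}-\bar K_{O_i}H\bar K_{O_i}\big).\tag{3}$$

### 3.3. Bias correction

The likelihood equation involves $K_o(\Theta)$, which is nonlinear in $\Theta$, so substituting a noisy estimate creates bias. We replace it by an expression that is affine in each of several independent estimates.

Fix an integer $k$. A *correction step* takes symmetric matrices $\Theta_0,\dots,\Theta_{2k}$ and $m'\ge m$ new curves. Define
$$K_{o,0}=\bar K_o,\qquad K_{o,l}=K_{o,l-1}+\bar K_o(I-\Theta_lK_{o,l-1}),\quad l=1,\dots,k.\tag{4}$$
Define $K'_{o,l}$ in the same way from $\Theta_{k+1},\dots,\Theta_{2k}$, and let
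$$\Psi=\frac1{m'}\sum_iK_{O_i,k}(Z_iZ_i^\top-\Theta_0)K_{O_i,k}'^{\top}.\tag{5}$$
The output is the average of $\Theta_0+\bar{\mathscr J}^{-1}(\Psi+\Psi^\top)/2$ over the $2k+1$ cyclic shifts of the input matrices.

An estimate of level 0 is $\hat S'-\hat B$, where $\hat S'$ is computed like $\hat S$ from a new block, and is zero if the block has no complete curve. An estimate of level $l+1$ is the output of a correction step applied to a new block and to $2k+1$ estimates of level $l$ built from disjoint blocks. We compute one estimate $\hat\Theta$ of level $k+1$, and in its last step we use all the remaining $n-O(m)$ curves.

Truncate the entries of $\Gamma\hat\Theta\Gamma^\top$ to $[-2C_0^2,2C_0^2]$, and set them to zero if any step is undefined. Let $\hat a(s,t)=\hat a(t,s)$ be the entry that estimates $\mathsf E\,X(s)X(t)$. Let $\hat\mu(t)$ be the entry that estimates $\mu(t)$ when $s=t$. Finally, $\hat{\mathscr R}$ is the operator with kernel $\hat\rho(s,t)=\hat a(s,t)-\hat\mu(s)\hat\mu(t)$.

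### 3.4. Convergence and efficiency

THEOREM 1. *The constants $C_1$ and $k$ can be chosen, depending only on $\gamma,\kappa,C_0$ and $\eta$, so that the following holds in both settings (i) and (ii).*

*(a) Uniformly over $\mathcal P$,*
$$\mathsf E\big(\|\hat\mu-\mu\|^2+\|\hat{\mathscr R}-\mathscr R\|_2^2\big)=O\big(n^{-1}+n^{3\eta-\min(\xi,2)}\big).$$

*(b) Let $\xi>1$ and $3\eta<\min(\xi,2)-1$. Then this risk is $O(n^{-1})$, and under each law in $\mathcal P$,*
$$n^{1/2}(\hat\mu-\mu,\ \hat\rho-\rho)=n^{-1/2}\sum_{i=1}^n(\phi_i^\mu,\phi_i^\rho)+o_{\mathsf P}(1)$$
*in $L^2([0,1])\times L^2([0,1]^2)$. Hence the estimators are asymptotically Gaussian, and they are efficient for every continuous linear functional of $(\mu,\rho)$.*

The estimators do not use $g$, $\nu$ or $L$. For $\kappa=1$ the condition $\xi>1$ holds for every $\gamma>0$. In the example of Subsection 2.1, part (b) thus applies to fractional Brownian motion with any Hurst index.

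## 4. Minimax rates

The next result shows that the threshold $\xi=1$ belongs to the problem and not to the method.

THEOREM 2. *Suppose that $\nu$ gives positive mass to the pattern $[0,1]$ and to the set of patterns other than $\emptyset$ and $[0,1]$. There is a constant $L_\nu$ such that, if $L\ge L_\nu$, then*
$$\inf_{\tilde\mu,\tilde{\mathscr R}}\ \sup_{\mathcal P}\ \mathsf E\big(\|\tilde\mu-\mu\|^2+\|\tilde{\mathscr R}-\mathscr R\|_2^2\big)=n^{-\min(1,\xi)+o(1)},$$
*where the infimum is over all estimators. The same rate holds for the mean alone.*

Thus, among Hölder conditions on the mechanism, the Lipschitz condition is the weakest that gives the parametric rate for all $\gamma>0$. Moreover, for every $\gamma$ the exponent tends to zero with $\kappa$. Gaussianity and missingness at random therefore do not by themselves guarantee any polynomial rate. This is not caused by a lack of complete curves: in the proof, every curve is complete with conditional probability close to $1/2$. We leave open the factor $n^{o(1)}$ for $\xi\le1$, and in particular whether the exact parametric rate is attainable at $\xi=1$.

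## 5. Principal components and functional completion

Let $\hat{\mathscr R}^+$ be $\hat{\mathscr R}$ with its negative eigenvalues replaced by zero. Denote the ordered eigenelements of $\mathscr R$ and $\hat{\mathscr R}^+$ by $(\lambda_j,\varphi_j)$ and $(\hat\lambda_j,\hat\varphi_j)$. With $M_i=[0,1]\setminus O_i$, the ridge completion of Kraus (2015) becomes
$$\hat X_{iM_i}^{(\alpha)}=\hat\mu_{M_i}+\hat{\mathscr R}^+_{M_iO_i}(\hat{\mathscr R}^+_{O_iO_i}+\alpha I)^{-1}(X_{iO_i}-\hat\mu_{O_i}).$$

PROPOSITION 2. *Let the assumptions of Theorem 1(b) hold. Then $\mathsf E\sup_j|\hat\lambda_j-\lambda_j|^2=O(n^{-1})$, and $\mathsf E\min_\pm\|\hat\varphi_j\pm\varphi_j\|^2=O(n^{-1})$ for each simple eigenvalue $\lambda_j>0$. If $\alpha_n\to0$ and $n\alpha_n^4\to\infty$, then for each $i$,*
$$\|\hat X_{iM_i}^{(\alpha_n)}-\mathsf E(X_{iM_i}\mid O_i,X_{iO_i})\|\to0\quad\text{in probability}.$$

Projecting the centred completed curve on $\hat\varphi_j$ therefore consistently estimates, up to sign, the best prediction of the corresponding principal score.

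## A. Main proofs

### A.1. Notation and proof of Proposition 1

Constants $C,c>0$ do not depend on $n$, the law in $\mathcal P$, the grid or $(s,t)$, and $n$ is taken large. "With high probability" means with probability $1-O(n^{-2})$, with the same uniformity. We write $\|\cdot\|_\infty$ for the operator norm, and $\|\cdot\|$ also for the norm of $L^2(\mathsf P)$. Population quantities are computed with the grid held fixed.

Let $\mathbb H$ be the closed span of 1 and the values of $X$, and let $\mathbb H_T$ be the span of the entries of $Y$. The procedure is equivariant under invertible lower triangular transformations of $Z$ that preserve its first entry. We may therefore analyse it with $Z=(1,z^\top)^\top$ an orthonormal basis of $\mathbb H_T$, so that $z$ is standard normal and the target is $I$. This requires that no entry was wrongly deleted in Subsection 3.1. That is so whenever $\hat S$ is invertible in these coordinates, which holds on the event of Lemma 3.

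We identify matrices with operators on $\mathbb H_T$, extended by zero to $\mathbb H$. Let $P_o$ be the projection on the span of 1 and $X(u)$, $u\in T\cap o$. Then $K_o(\Theta)=(P_o\Theta P_o)^+$.

Put $q(A)=\langle A,ZZ^\top-I\rangle$. This depends only on the symmetric part of $A$ and extends by continuity to Hilbert–Schmidt operators on $\mathbb H$, with range $\mathbb W$. For symmetric $A$ with first entry $A_{00}$,
$$\mathsf E\,q(A)=0,\qquad \mathsf E\,q(A)^2=2(\|A\|_2^2-A_{00}^2),\qquad \mathsf E\{q(A)\mid P_oZ\}=q(P_oAP_o).\tag{6}$$
We abbreviate $g_o(X)$ to $g_o$. For $f\ge0$,
$$\mathsf E f(O,X)=\int\mathsf E\{g_of(o,X)\}\,d\nu\le\int L(o)\,\mathsf Ef(o,X)\,d\nu.\tag{7}$$

A nonzero polynomial $f$ of degree at most 2 in Gaussian variables satisfies $\mathsf P(|f|\le\epsilon\|f\|)\le C\epsilon^{1/2}$ with a universal constant (Carbery and Wright, 2001). With $\pi=\mathsf P(O=[0,1]\mid X)$, condition (A3) therefore gives
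$$\mathsf E\big(\pi\,1_{[|f|\ge c\|f\|]}\big)\ge1/(2C_0),\qquad \mathsf E(\pi f^2)\ge c\|f\|^2,\tag{8}$$
where $c$ depends only on $C_0$.

*Proof of Proposition 1.* By (8) and Jensen's inequality, $c\|f\|^2\le\mathsf Ef_O^2\le\|f\|^2$ on $\mathbb W$, so $\mathscr I$ has a bounded inverse.

For a polynomial $f\in\mathbb W$, tilt the law of $X$ by $e^{\epsilon f}$ and keep $g$ fixed. For small $\epsilon$ this gives a Gaussian process of the same Hölder order. The observed score is $f_O$, and for $h\in\mathbb W$ the derivative of $\mathsf Eh$ is $\mathsf E(hf)=\mathsf E\{(\mathscr I^{-1}h)_Of_O\}$. Thus $(\mathscr I^{-1}h)_O$ is a gradient and lies in the closure of the scores.

A score $a(O,X_O)$ for the mechanism satisfies $\mathsf E(a\mid X)=0$. Hence $\mathsf E\{a(\mathscr I^{-1}h)_O\}=\mathsf E(a\,\mathscr I^{-1}h)=0$, and varying the mechanism does not change the gradient. The two choices of $h$ in (1) give the derivatives of $\mu(t)$ and $\rho(s,t)$. ∎

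### A.2. The effect of discretisation

Define
$$B_o=\mathsf E\{g_o(ZZ^\top-I)\},\qquad b=\int P_oB_oP_o\,d\nu,\qquad \varrho=\int\|g_o-\mathsf E(g_o\mid P_oZ)\|\,d\nu.$$
Let $\varrho_0\ge\varrho$ be the analogue of $\varrho$ for the coarse grid. The matrix $b$ is the bias of the likelihood equation on the grid. Since $\int g_o\,d\nu=1$, (6) gives
$$\langle A,b\rangle=-\int\mathsf E[g_o\{q(A)-q(P_oAP_o)\}]\,d\nu.\tag{9}$$
It also gives $\|b\|_2\le C\varrho$ and $\|B_o\|_2\le CL(o)$. The following lemma shows that $b$ can be bounded much more sharply than $\varrho$.

LEMMA 1. *For every grid, $\varrho_0\le Cd_0^{-\min(\gamma\kappa,1/2)}$. With high probability, $\|b\|_2^2\le Cd^{\eta-\min(\xi,2)}$.*

*Proof.* Call $o$ regular if $\Delta(o)\ge(2\ell+3)/d$. Suppose that $u$ is within $C/d$ of $2\ell$ consecutive cells. The grid points in alternate cells are at least $1/d$ apart, so Lagrange interpolation at $\ell$ of them has bounded weights. By (A1) and Taylor's formula, $X(u)$ is within $Cd^{-\gamma}$ of the span of these $\ell$ values. In particular, $\varepsilon_o(u)=(I-P_o)X(u)$ has norm at most $Cd^{-\gamma}$ for regular $o$ and $u\in o$.

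Apply this on the coarse scale, and compare $g_o(X)$ with $g_o$ evaluated at the projected curve. By (A2), regular patterns contribute at most $Cd_0^{-\gamma\kappa}$ to $\varrho_0$. The others contribute at most $Cd_0^{-1/2}$ by the Cauchy–Schwarz inequality. This proves the first claim. We prove the second in four steps.

*Step 1: integration by parts.* Let $f$ be a bounded functional that is 1-Lipschitz for $|\cdot|_o$. Let $A$ be symmetric, and put $Z'=P_oZ$, $Z''=Z-Z'$ and $v=(I-P_o)A(2Z'+Z'')$. Then
$$q(A)-q(P_oAP_o)=Z''^\top v-\operatorname{div}_{Z''}v.$$
Moving $Z''$ in direction $v$ moves the curve in direction $u\mapsto\langle A\varepsilon_o(u),2Z'+Z''\rangle$. Gaussian integration by parts in $Z''$ therefore yields
$$\big|\mathsf E[f(X)\{q(A)-q(P_oAP_o)\}]\big|\le2\Big(\int\|A\varepsilon_o(u)\|^2\omega_o(du)\Big)^{1/2}.$$

For $\delta>0$, the functional $x\mapsto\inf_{x'}\{g_o(x')+L(o)\delta^{\kappa-1}|x-x'|_o\}$ is Lipschitz with constant $L(o)\delta^{\kappa-1}$ and is within $L(o)\delta^\kappa$ of $g_o$. Use it in (9) for regular patterns, and use Hölder's inequality for the others. This gives
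$$\|b\|_2\le C\big(\delta^\kappa+\delta^{\kappa-1}\|\mathscr C\|_\infty^{1/2}+d^{\eta/2-1}\big),\qquad \mathscr C=\int_{\rm regular}\int\varepsilon_o(u)^{\otimes2}\,\omega_o(du)\,d\nu.\tag{10}$$
We shall prove that, for every integer $p\ge1$,
$$\mathsf E\|\mathscr C\|_\infty^p\le C_p\,d^{1-p(1+2\gamma)}.\tag{11}$$
The lemma then follows from (10) with $\delta^2=d^{\eta-1-2\gamma}$ and Markov's inequality with $p$ large.

*Step 2: an inequality for innovations.* Consider cells visited in some order, with all other grid points fixed. Suppose that $e_j:D_j\to\mathbb H$ depends only on the points in earlier cells, that $\|e_j(u)\|\le Cd^{-\gamma}$, and that the vectors $e_j(u_j)$ are orthogonal. We claim that $\sum_j\int_{D_j}e_j(u)^{\otimes2}du$ satisfies the bound (11).

We use the dual Doob inequality of Junge (2002). For positive semidefinite random matrices $a_j$ and conditional expectations $\mathsf E_{j-1}$ along a filtration, it states that
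$$\mathsf E\operatorname{tr}\Big(\sum_j\mathsf E_{j-1}a_j\Big)^p\le C_p\,\mathsf E\operatorname{tr}\Big(\sum_ja_j\Big)^p.$$
The constant does not depend on the dimension, so the inequality extends to trace class operators by compression. For $a_j=e_j(u_j)^{\otimes2}$ we have $\mathsf E_{j-1}a_j=d\int_{D_j}e_j(u)^{\otimes2}du$. By orthogonality the right side is at most $C_pd^{1-2p\gamma}$, which proves the claim.

*Step 3: the Lebesgue part of $\omega_o$.* Fix a regular $o$ and condition on the points in even cells. For odd $j$, let $Q_j$ be the projection on the span of 1 and those $X(u_i)$ with $u_i\in o$ for which $i$ is even or $i<j$. The functions $e_j(u)=1_o(u)(I-Q_j)X(u)$ satisfy the conditions of Step 2, and $\varepsilon_o=(I-P_o)e_j$ on $o\cap D_j$. Hence the contribution of the odd cells satisfies (11). The even cells are treated in the same way, and Minkowski's inequality allows us to integrate over $o$.

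*Step 4: the switching times.* In setting (ii), fix the initial state and all switching times but one, $\tau$. Suppose that $\tau$ ends an observed interval; the other case is its mirror image. Write $P(\tau)$ for $P_o$. This projection increases with $\tau$.

Let $j$ run over the cells that meet the range of $\tau$ in which $o$ is regular, and condition on the points in all other cells. Each of these cells lies between the neighbouring switching times, as do the $2\ell$ cells before it. Put $Q_j=P\{(j-1)/d\}$ and $e_j(u)=(I-Q_j)X(u)$. Then $e_j(u_j)$ lies in the range of $Q_{j+1}-Q_j$, so Step 2 applies.

For $\tau\in D_j$,
$$\varepsilon_o(\tau)=e_j(\tau)-P(\tau)e_j(\tau).$$
The last vector has norm at most $Cd^{-\gamma}$ and also lies in the range of $Q_{j+1}-Q_j$. These ranges are orthogonal, so the integral over $\tau$ of its tensor square has operator norm at most $Cd^{-1-2\gamma}$. Since $(x-y)^{\otimes2}\le2x^{\otimes2}+2y^{\otimes2}$, the integral of $\varepsilon_o(\tau)^{\otimes2}$ over the regular range satisfies (11).

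Under $\nu$, a given initial state and $l$ ordered switching times have constant density $(2e)^{-1}$. Integrating over the other times and summing over $l$ and the choice of $\tau$ costs a factor at most $\sum_{l\ge1}l/(l-1)!<\infty$ in Minkowski's inequality. This proves (11). ∎

### A.3. The initial estimators

Let $\bar g_o=\mathsf Eg_o$. Define self-adjoint operators on symmetric matrices by
$$\mathscr JH=\int P_o(HP_oB_o+B_oP_oH+\bar g_oH)P_o\,d\nu,\qquad \langle H,\mathscr I_TH\rangle=H_{00}^2+\tfrac12\mathsf E\,q(P_OHP_O)^2.$$
The first is the expectation of (3) with $P_o$ in place of $\bar K_o$.

LEMMA 2. *We have $c\le\mathscr I_T\le C$ and $\|\mathscr J-\mathscr I_T\|_\infty\le C\varrho$.*

*Proof.* The bounds on $\mathscr I_T$ follow from (6)–(8). Next, $\langle H,\mathscr JH\rangle=\mathsf E(2|P_OHP_OZ|^2-\|P_OHP_O\|_2^2)$.

Let $H$ have first column $(H_{00},h^\top)^\top$ and lower block $H'$, and let $\diamond$ denote the Wick product. The product formula gives $q(H)^2=q(H)^{\diamond2}+4|h+H'z|^2-2\|H'\|_2^2$. Therefore
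$$2|HZ|^2-\|H\|_2^2=H_{00}^2+\tfrac12q(H)^2+U(H),$$
where $U(H)=4H_{00}h^\top z+2(h^\top z)^{\diamond2}-\tfrac12q(H)^{\diamond2}$ is centred and $\|U(H)\|\le C\|H\|_2^2$.

Gaussian conditional expectation commutes with Wick products (Janson, 1997, Chapter 4), so $U(P_oHP_o)=\mathsf E\{U(H)\mid P_oZ\}$. Hence
$$|\mathsf E\,U(P_OHP_O)|=\Big|\int\mathsf E[\{\mathsf E(g_o\mid P_oZ)-g_o\}U(H)]\,d\nu\Big|\le C\varrho\|H\|_2^2.\qquad∎$$

LEMMA 3. *For a suitable $C_1$ there is $c_1>0$, both depending only on $\gamma,\kappa,C_0$ and $\eta$, such that the following holds with $\theta=n^{-c_1}$. We have $\varrho_0+(r/m)^{1/2}\le C\theta$. With high probability, $\hat S\ge cI$ and*
$$\|\hat B-B\|_2+\sup_o\|\bar K_o-P_o\|_\infty+\|\bar{\mathscr J}-\mathscr J\|_\infty\le C\theta,$$
*where $S=I+B=\mathsf E(ZZ^\top\mid O=[0,1])$.*

*Proof.* We decrease $c_1$ as needed. The first claim follows from Lemma 1 and $r\le d+3$.

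*Concentration.* We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Take $m$ independent identically distributed positive semidefinite matrices of dimension at most $n^2$, with norm at most $Cd$ and mean of norm at most $C$. With high probability their average is within $C(d\log n/m)^{1/2}$ of the mean in operator norm. The bound $Cd$ may be replaced by $C|Z|^2$, because truncation at $|Z|^2\le4d$ has an exponentially small effect.

Applied to the complete curves, this gives $\|\hat S-S\|_\infty\le C\theta$. On the coarse grid it gives $\|\hat S_{cc}-S_{cc}\|_2\le Cd_0(\log n/m)^{1/2}\le C\theta$. By (6) and (8), $\|B\|_2\le2^{1/2}C_0$ and $S\ge cI$.

The constraint in Subsection 3.2 defines a ball in a metric (Bhatia, 2007, Chapter 6). We can thus choose $C_1$, depending only on $C_0$, so that with high probability the feasible set contains $I$ and is contained in
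$$\mathcal K=\{\Theta:\Theta_{00}=1,\ \|\log\Theta\|_2\le2C_1\}.$$

*The coarse likelihood.* A matrix $\Theta\in\mathcal K$ corresponds to a law $N(a,\Sigma)$ with $|a|+\|\Sigma-I\|_2\le C$ and $cI\le\Sigma\le CI$. Let $\Lambda$ be its density with respect to the standard normal law. The variance of $\log\Lambda$ is
$$|\Sigma^{-1}a|^2+\tfrac12\|I-\Sigma^{-1}\|_2^2\ge c\|\Theta-I\|_2^2.$$
For some $p\in(1,2]$ depending only on $C_1$, diagonalising $\Sigma$ gives $\log\mathsf E\Lambda^p\le C(|a|^2+\|\Sigma-I\|_2^2)\le C$. Let $p'$ be the conjugate exponent.

The observed likelihood ratio is $\Lambda_o$, the conditional expectation of $\Lambda$ given the coarse values in $o$. Write $\tilde g_o$ for the same conditional expectation of $g_o$. By Hölder's inequality and $|\tilde g_o-g_o|\le L(o)$,
$$\mathsf E\Lambda_O-1=\int\mathsf E\{(\tilde g_o-g_o)\Lambda\}\,d\nu\le C\varrho_0^{2/p'}.$$
Now use $x\le e^x-1-\min(x^2,1)/3$ with $x=\log\Lambda_O$. Keep the last term for complete curves only, and apply (8). This gives
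$$\mathsf E\log\Lambda_O\le C\varrho_0^{2/p'}-c\|\Theta-I\|_2^2.\tag{12}$$

When $|Z_c|^2\le4d_0$, the function $\log\Lambda_O$ is bounded by $Cd_0$ and is $Cd_0$-Lipschitz in $\Theta$. The set $\mathcal K$ has an $n^{-1}$-net of log-cardinality at most $Cd_0^2\log n$. By truncation and Hoeffding's inequality, the average log-likelihood ratio is within $Cd_0^2(\log n/m)^{1/2}$ of its mean, uniformly on $\mathcal K$, with high probability. It is nonnegative at $\hat\Theta_c$, so (12) gives $\|\hat\Theta_c-I\|_2\le C\theta$.

*Conclusion.* By (6), the part of $B$ outside the block $B_{cc}$ has Hilbert–Schmidt norm at most $C\|\pi-\mathsf E(\pi\mid Z_c)\|\le C\varrho_0$. Hence $\hat S_{\cdot c}\hat S_{cc}^{-1}$ is within $C\theta$ of $(I,0)^\top$ in operator norm. Also $\|\hat S_{cc}-\hat\Theta_c-B_{cc}\|_2\le C\theta$. By (2), $\|\hat B-B\|_2\le C\theta$.

It follows that $\|\hat S-\hat B-I\|_\infty\le C\theta$, which gives the bound for $\bar K_o$. Since $\mathsf E(g_oZZ^\top)\le L(o)I$, the mean of $\bar{\mathscr J}$ given the first block is within $C\theta$ of $\mathscr J$. Finally, each of the three terms in (3) is a Kronecker product of positive semidefinite matrices. It has norm at most $C|Z_i|^2$ and, by (7), a bounded mean. The concentration bound completes the proof. ∎

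### A.4. The correction step

We condition on the grid and the first two blocks, on the event where Lemmas 1 and 3 hold. For a random $r\times r$ matrix $G$, define three seminorms by
$$|G|_w^2=\sup_{\|A\|_2\le1}\mathsf E\langle A,G\rangle^2,\qquad |G|_v=|G-\mathsf EG|_w,\qquad |G|_s^2=\max(\|\mathsf EGG^\top\|_\infty,\|\mathsf EG^\top G\|_\infty).$$
Summing over coordinates gives $|G|_s\le\|\mathsf EG\|_\infty+r^{1/2}|G|_v$. For independent $G$ and $G'$, conditioning on one factor gives
$$\begin{gathered}|GG'|_s\le|G|_s|G'|_s,\qquad |GG'|_w\le\min(|G|_s|G'|_w,\ |G|_w|G'|_s),\\ |GG'|_v\le|G|_v|G'|_s+|G|_s|G'|_v,\qquad \mathsf E\|GAG'\|_2^2\le|G|_s^2|G'|_s^2\|A\|_2^2.\end{gathered}\tag{13}$$
Choose $k\ge2/c_1$, so that $r^{1/2}\theta^k\le m^{-1/2}$. For the new curves of a correction step, put
$$\psi=\frac1{m'}\sum_i\{P_{O_i}(Z_iZ_i^\top-I)P_{O_i}-b\}.$$
This matrix is centred, and $|\psi|_w\le Cm'^{-1/2}$ by (6) and (7).

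LEMMA 4. *Let the inputs $\Theta_l=I+N_l$ be independent copies of $I+N$, with $\|\mathsf EN\|_2\le C\theta$ and $|N|_v\le Cm^{-1/2}$. Then the output $I+N^+$ satisfies the same bounds with a larger constant, and*
$$|N^+-\mathscr J^{-1}\psi|_w\le C\{\theta(|N|_w+m^{-1/2})+\|b\|_2\}.\tag{14}$$

*Proof.* Put $\zeta=|N|_w+m^{-1/2}$. The assumptions give $\zeta\le C\theta$ and $|N|_s\le C\theta$.

Fix $o$, drop it from the notation for $P$ and $K$, and let $F_l=K_l-P$. From (4),
$$F_l=(P-\bar K-\bar KN_l)F_{l-1}-\bar KN_lP.$$
The factor in parentheses is independent of $F_{l-1}$ and has $s$-seminorm at most $C\theta$. The initial value $F_0$ is nonrandom, with $|F_0|_s\le C\theta$ and $|F_0|_w\le Cr^{1/2}\theta$. By (13) and induction,
$$|F_l|_s\le C\theta,\qquad |F_l|_v\le Cm^{-1/2},\qquad |F_l|_w\le C(|N|_w+r^{1/2}\theta^{l+1}).$$
Thus $|F_{k-1}|_w+|F_k|_w\le C\zeta$, and one more use of the recursion gives $|F_k+PN_kP|_w\le C\theta\zeta$. The same bounds hold for $F'_k=K'_k-P$, with $N_{2k}$ in place of $N_k$.

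The expectation of (5) given the inputs is
$$\Psi_1=\int K_k(B_o-\bar g_oN_0)K_k'^\top d\nu.$$
The three factors are independent, so (13) gives $|\Psi_1|_v\le Cm^{-1/2}$. Now expand the integrand. Every term that contains at least two of $F_k$, $N_0$ and $F'_k$ has $w$-seminorm at most $CL(o)\theta\zeta$. Up to an error of this size, the integrand equals
$$PB_oP-PN_kPB_oP-PB_oPN_{2k}P-\bar g_oPN_0P.$$
The cyclic average of $\Psi_1$ is therefore within $C\theta\zeta$ of $b-\mathscr J\bar N$ in the $w$-seminorm, where $\bar N$ is the average of the $N_l$.

Given the inputs, $\langle A,\Psi-\Psi_1-\psi\rangle$ is the centred average of $m'$ independent copies of
$$q(K_{O,k}^\top AK'_{O,k}-P_OAP_O)-\langle A,K_{O,k}N_0K_{O,k}'^\top\rangle.$$
By (6), (7) and (13), this variable has second moment at most $C\theta^2\|A\|_2^2$. Hence $|\Psi-\Psi_1-\psi|_w\le C\theta m^{-1/2}$.

Symmetrisation and averaging do not increase the seminorms. We conclude that $|N^+|_v\le Cm^{-1/2}$ and that
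$$N^+=(I-\bar{\mathscr J}^{-1}\mathscr J)\bar N+\bar{\mathscr J}^{-1}(\psi+b+G),\qquad |G|_w\le C\theta\zeta.$$
By Lemmas 2 and 3, $\bar{\mathscr J}^{-1}$ is bounded and within $C\theta$ of $\mathscr J^{-1}$. This proves (14). Finally, $\|b\|_2\le C\varrho\le C\theta$, so $\|\mathsf EN^+\|_2\le|N^+|_w\le C\theta$. ∎

### A.5. Proof of Theorem 1

Given the number $j\ge1$ of complete curves in a block, $\hat S'$ has mean $S$, and $\langle A,\hat S'\rangle$ has variance at most $2C_0\|A\|_2^2/j$. The probability that $j<m/(2C_0)$ is exponentially small. With Lemma 3, this shows that estimates of level 0 satisfy the assumptions of Lemma 4.

After $k$ applications of that lemma, the error has $w$-seminorm at most $C(m^{-1/2}+\|b\|_2)$. The last step, in which $m'/n\to1$, gives
$$|\hat\Theta-I-\mathscr J^{-1}\psi|_w\le C(\theta m^{-1/2}+\|b\|_2)\le o(n^{-1/2})+Cn^{\{3\eta-\min(\xi,2)\}/2}.\tag{15}$$

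Let $A$ be the symmetric part of $X(s)\otimes X(t)$ or of $1\otimes X(t)$, so that $\|A\|_2\le C_0^2$. Before truncation, the error of $\hat a(s,t)$ or $\hat\mu(t)$ is $\langle A,\hat\Theta-I\rangle$. Truncation does not increase the error, and it limits the contribution of the exceptional event to $O(n^{-2})$. The bounds are uniform in $(s,t)$ and $\hat\mu$ is bounded, so integration proves (a).

For (b), fix the law and $(s,t)$. Let $\Pi_o$ be the projection on the closed span of 1 and $X(u)$, $u\in o$. On symmetric Hilbert–Schmidt operators on $\mathbb H$, define
$$\mathscr V_nH=(H_{00},\,2^{-1/2}q(P_OHP_O)),\qquad \mathscr VH=(H_{00},\,2^{-1/2}q(\Pi_OH\Pi_O)).$$
For every sequence of grids and every $o$, mean square continuity gives $P_o\to\Pi_o$ strongly. Hence $P_oHP_o\to\Pi_oH\Pi_o$ in Hilbert–Schmidt norm, and $\mathscr V_n\to\mathscr V$ strongly by (7) and dominated convergence.

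The adjoints converge strongly as well. Indeed, $\mathscr V_n^*(0,h)=\int P_oG_oP_o\,d\nu$, where $G_o$ represents the functional $H\mapsto2^{-1/2}\mathsf E\{g_oh(o,X)q(H)\}$, and $\int\|G_o\|_2\,d\nu<\infty$. So $\mathscr I_T=\mathscr V_n^*\mathscr V_n$ converges strongly to $\mathscr V^*\mathscr V$, which is bounded below by (8).

Let $H=(\mathscr V^*\mathscr V)^{-1}A$, and let $H_T$ be its compression to $\mathbb H_T$. Since $A$ is an operator on $\mathbb H_T$, Lemma 2 gives
$$\|\mathscr J^{-1}A-H_T\|_2\le C\|A-\mathscr I_TH\|_2+C\varrho\to0.$$
Thus $q\{P_O(\mathscr J^{-1}A)P_O\}\to q(H)_O$ in mean square. Testing $\mathscr V^*\mathscr VH=A$ against operators with first entry zero and using (6) shows that $q(H)=\mathscr I^{-1}q(A)$.

It follows that $\langle A,\mathscr J^{-1}\psi\rangle$ differs by $o(n^{-1/2})$ in $L^2(\mathsf P)$ from the average $\bar\phi$ of $\{\mathscr I^{-1}q(A)\}_O$ over all $n$ curves. The right side of (15) is $o(n^{-1/2})$. Truncation and the exceptional event have a negligible effect because $n\bar\phi^2$ is uniformly integrable.

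So $n$ times the mean squared remainder tends to zero for each $(s,t)$. It is uniformly bounded, and dominated convergence gives the expansions of $\hat\mu$ and $\hat a$ in $L^2$. The expansion of $\hat\rho$ follows because $\|\hat\mu-\mu\|^2=O_{\mathsf P}(n^{-1})$. The central limit theorem in Hilbert space gives the Gaussian limit. Asymptotic linearity with the efficient influence function implies efficiency (van der Vaart, 1998, Lemma 25.23). ∎

### A.6. Proof of Theorem 2

The upper bound is Theorem 1(a) with $\eta$ arbitrarily small. The lower bound $c/n$ follows from a normal location submodel with complete curves. It remains to prove the lower bound $n^{-\xi-o(1)}$ for the mean.

Notation in this subsection is local. Fix $\eta>0$ and an integer $k>2/\eta$, and let $d=\lceil n^{1+\eta}\rceil$. We first show that the sign of a partial correlation cannot be determined in the presence of $d$ covariates with unknown covariance. We then turn this sign into a selection bias.

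By partial fractions there are constants $a_1,\dots,a_k$ such that
$$f(\lambda):=\sum_{l=1}^k\frac{a_l\lambda}{1+l\lambda}=1-\frac{(1-\lambda)^k}{\prod_{l=1}^k(1+l\lambda)}.\tag{16}$$
For $U=(u_1,\dots,u_k)\in\mathbb R^{d\times k}$, let $Q_{\pm,U}$ be the centred Gaussian law of $(y,x,w)\in\mathbb R^{2+d}$ with density
$$\frac1{z(U)}\exp\Big[-\frac12\Big\{\Lambda(x^2+y^2)+|w|^2+\sum_ll(u_l^\top w)^2\Big\}\mp xy+\sum_l(a_lx\pm y)u_l^\top w\Big].$$
Completing the squares in $u_l^\top w$ shows that, for a large constant $\Lambda$, the precision matrix is at least $I$ for every $U$. The normalising constant $z(U)$ does not depend on the sign, by the substitution $y\mapsto-y$.

Give $U$ the prior with density proportional to $z(U)^n\exp(-d\|U\|_2^2/2)$.

LEMMA 5. *The prior probability that $\|U\|_2^2>2k$ tends to zero. The total variation distance between the mixtures of $Q_{+,U}^{\otimes n}$ and of $Q_{-,U}^{\otimes n}$ tends to zero.*

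*Proof.* The precision matrix is the identity on the orthogonal complement of a subspace of dimension at most $k+2$. It is bounded when $\|U\|_2^2\le2k$. So $(2\pi)^{-(d+2)/2}z(U)$ is always at most 1, and is at least $c$ on this set. By a chi-squared tail bound, the complement has prior probability at most $C^ne^{-cd}\to0$.

Collect the sample in $\mathbf y,\mathbf x\in\mathbb R^n$ and $W\in\mathbb R^{n\times d}$, and let $G=WW^\top/d$. The factor $z(U)^n$ cancels, and the integral over each $u_l$ is Gaussian. Up to factors that do not depend on the sign, the mixture density is
$$\exp\Big\{\mp\mathbf x^\top\mathbf y+\frac12\sum_l(a_l\mathbf x\pm\mathbf y)^\top G(I+lG)^{-1}(a_l\mathbf x\pm\mathbf y)\Big\}.$$
The log-likelihood ratio is therefore exactly $2\mathbf x^\top\{f(G)-I\}\mathbf y$. By (16), its absolute value is at most $2|\mathbf x||\mathbf y|\,\|G-I\|_\infty^k$.

Given $U$, the covariance matrix is at most $I$, and $w$ is standard normal on the orthogonal complement of the $u_l$. Hence $|\mathbf x||\mathbf y|=O_{\mathsf P}(n)$, and $\|G-I\|_\infty=O_{\mathsf P}\{(n/d)^{1/2}\}$ by the usual bound for Wishart matrices (Vershynin, 2018, Theorem 4.6.1). Since $k\eta>2$, the likelihood ratio tends to 1 in probability, which proves the claim. ∎

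*The missing data problem.* Condition the prior on $\|U\|_2^2\le2k$, which changes the mixtures by $o(1)$. Let $e$ be an independent standard normal variable, and put $x^*=x+e$ and $v=x^*-\mathsf E(x\mid w)$. From the density,
$$\mathsf E(x\mid w)=\sum_l\frac{\Lambda a_l-1}{\Lambda^2-1}u_l^\top w,\qquad \sigma^2:=\operatorname{var}v=1+\frac{\Lambda}{\Lambda^2-1},\qquad \operatorname{cov}(y,v)=\mp\tau\sigma^2,$$
where $\tau=\{\sigma^2(\Lambda^2-1)\}^{-1}$. Let $\epsilon=d^{-\xi/2}/\log^2n$ and $y^*=y\pm\epsilon\tau$. Write $[\cdot]$ for truncation to $[-\log n,\log n]$. Let the indicator $R$ equal 1 with conditional probability
$$p=\tfrac12\exp\{\epsilon[v]/\sigma^2-\epsilon^2/(2\sigma^2)\}.$$

We compare $(R,x^*,w,Ry^*)$ with $(R',x^*,w,R'y)$, where $R'$ equals 1 with conditional probability $\frac12\exp(\epsilon[e]-\epsilon^2/2)$. Suppose for a moment that there is no truncation. On $R=1$, the exponential factor shifts the mean of $(y^*,x^*,w)$ by $(\mp\epsilon\tau,\epsilon,0)$. On $R'=1$, it shifts the mean of $(y,x^*,w)$ by $(0,\epsilon,0)$. In both cases we obtain half the law of $(y,x^*+\epsilon,w)$. The measures on $R=0$ and $R'=0$ then agree by subtraction.

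Truncation changes each measure by $o(n^{-1})$ in total variation. The second vector can be simulated from $(y,x,w)$ without knowledge of $U$ or the sign. By Lemma 5, the two mixture laws of $n$ copies of $(R,x^*,w,Ry^*)$ are at total variation distance $o(1)$.

*The curves.* By the assumption on $\nu$, there are intervals $A_1,A_2$ with rational endpoints such that $\mathcal O=\{o:o\supset A_1,\ o\cap A_2=\emptyset\}$ has positive measure. Let $\chi\ne0$ be a smooth bump supported in $A_2$. Let $\chi_0,\dots,\chi_d$ be copies of it, rescaled in time to $d+1$ equal subintervals of $A_1$. Put
$$X=c_0\Big\{y^*\chi+d^{-\gamma}\Big(x^*\chi_0+\sum_{j=1}^dw_j\chi_j\Big)\Big\}.$$
The supports are disjoint and $y^*$, $x^*$ and the $w_j$ have bounded second moments, so (A1) holds for a small constant $c_0$.

Let $O=[0,1]$ if $R=1$, and otherwise draw $O$ from $\nu(\cdot\mid\mathcal O)$. Since $p\to1/2$ uniformly, (A3) holds. The variable $v$ is a linear functional of $X_{A_1}$ with norm at most $Cd^{\gamma+1/2}$ on $L^2(A_1)$. For two curves at distance $h$ in $L^2(A_1)$, the values of $p$ therefore differ by at most
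$$C\epsilon\min(\log n,\ d^{\gamma+1/2}h)\le C\epsilon\,d^{\xi/2}h^\kappa\log n=o(1)\,h^\kappa.$$
So (A2) holds for large $n$ if $L\ge L_\nu=1/\min\{\nu(\{[0,1]\}),\nu(\mathcal O)\}$.

The observed fragment can be generated from $(R,x^*,w,Ry^*)$, and the mean function is $\pm c_0\epsilon\tau\chi$. The two signs cannot be distinguished asymptotically, so every estimator has maximal risk at least $c\epsilon^2\ge cn^{-\xi(1+\eta)}/\log^4n$. Since $\eta$ is arbitrary, the theorem follows. ∎

### A.7. Proof of Proposition 2

Taking the positive part is a projection on a closed convex set that contains $\mathscr R$, so it does not increase the Hilbert–Schmidt error. The claims about eigenelements follow from Theorem 1 and the perturbation inequalities of Bosq (2000, Lemmas 4.2 and 4.3).

By the resolvent identity, the completion differs from its version with the true $\mu$ and $\mathscr R$ by $O_{\mathsf P}(\alpha_n^{-2}n^{-1/2})=o_{\mathsf P}(1)$. For the true version we argue as in Kraus and Stefanucci (2020). Fix $o$ with complement $M$, and let $\zeta_l$ be the standardised principal scores of $X_o$, with eigenvalues $\lambda_{ol}>0$. The ridge completion equals
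$$\mu_M+\sum_l\frac{\lambda_{ol}}{\lambda_{ol}+\alpha}\,\mathsf E(X_M\zeta_l)\,\zeta_l.$$
Its mean squared distance from $\mathsf E(X_M\mid X_o)$ is at most $\operatorname{tr}\mathscr R$ and tends to zero with $\alpha$. By (7) and dominated convergence, the convergence persists when $O$ is substituted for $o$. As in Subsection 2.2, the limit is then $\mathsf E(X_M\mid O,X_O)$. ∎
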